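\documentclass[aps,amsmath,amssymb,nofootinbib,onecolumn]{revtex4}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\lv}{\boldsymbol{\ell}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\m}[1]{\left\langle #1 \right\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Existence and Confinement of Equilibrium Weight Distributions in Spike-Timing Dependent Plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Drift methods are used to analyze the random walk of synaptic weights in a model of negative image formation in mormyrid electric fish. Williams, Leen, and Roberts calculated the equilibrium moments of this walk, assuming that an equilibrium exists and is confined to a range in which the postsynaptic gain is linear. An example shows that their positivity condition does not by itself imply existence. For densely spaced inputs, and a class of learning rules that includes their alpha function examples over the whole stable range, both existence and confinement are proved. For piecewise linear gain, their recurrence relations give the moments of every order of the postsynaptic spike probability with error $O(e^{-c/\lambda})$, where $\lambda$ is the learning rate. For smooth sigmoid gain, the covariance formula holds with error $O(\lambda^{3/2})$. These bounds are independent of the number of synapses. The positivity condition is shown to be sharp, and their conjecture that equilibria are stable is settled, in total variation, for arbitrary networks with gain strictly between $0$ and $1$.
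\end{abstract}

\maketitle

\section{Introduction}

At many synapses, the change in efficacy produced by a presynaptic and a postsynaptic spike depends on the interval between them \cite{Markram,Bell,Bi}. Because spiking is noisy, weights subject to such \emph{spike-timing dependent plasticity} (STDP) never come to rest. The outcome of learning is a probability distribution, whose width limits the accuracy of what has been learned.

This limit has a direct meaning in the electrosensory lateral line lobe (ELL) of mormyrid fish. Cells in ELL receive the sensory consequences of the fish's own electric discharge, together with a large array of inputs time-locked to the discharge command. STDP shapes the latter into a negative image of the former \cite{Bell,RobertsBell}. Any fluctuation of the negative image is a background against which external objects must be detected.

Linear stability of the mean weights in this system was studied in \cite{RobertsBell,WRL}. Williams, Leen, and Roberts \cite{WLR} then treated the weights as a random walk. They derived recurrence relations for all equilibrium moments, a Lyapunov equation for the covariance, and a \emph{physicality condition} under which its solution is positive definite. Their derivation assumes that the gain is piecewise linear, that an equilibrium exists, and that it gives negligible weight to the saturated parts of the gain. The last assumption, called \emph{confinement}, is supported there by a variance that was itself computed assuming confinement. Stability of the equilibrium distribution is left as a conjecture.

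Exact moment recurrences were later obtained for other rules with polynomial jump moments \cite{Adrian}, and perturbation expansions for more general rules \cite{LeenFriel}. The walk is also a constant-step stochastic approximation. For these there are now precise results on stationary moments and Gaussian approximation, when the mean update is a strongly convex gradient step \cite{DDB} or a contraction in some norm \cite{Wang,ZhangXie}. Those results do not apply here. With a saturating gain the mean step is bounded, so the update is not a contraction in any norm, and in general the mean step is not a gradient. Even the linearized dynamics has no spectral gap uniform in the number $N$ of synapses: for alpha functions its slowest rate is of order $\lambda N^{-4}$, where $\lambda$ is the learning rate.

In the present paper we remove the three assumptions for densely spaced inputs, provided the learning rule is a multiple of the postsynaptic potential function (PSP) plus a filtered copy of it. The filter is any integrable function and need not be small. The main result, Theorem~\ref{th.main}, says that physicality then implies existence and confinement, and that the recurrences of \cite{WLR} give the true moments of the spike probability. The error is $O(e^{-c/\lambda})$ at every order for piecewise linear gain, and $O(\lambda^{3/2})$ in the covariance for smooth gain. Neither these bounds nor the admissible range of $\lambda$ depends on $N$. One may therefore pass to the dense spacing limit at a fixed learning rate.

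The method combines the squared norm of the weights, which controls high frequencies, with an integral of the gain, which controls low frequencies. Integrals of the nonlinearity are the classical Lyapunov functions of Lur'e and Popov \cite{Khalil}, and terms of higher degree are a known remedy for saturation \cite{LCS}. We also borrow the subtraction of a linear stochastic convolution from the theory of stochastic partial differential equations \cite{DZ}.

Section~\ref{sec.walks} collects the facts about random walks that we need. Sections~\ref{sec.frame} and \ref{sec.dyn} describe the model and its moment hierarchy. In Section~\ref{sec.one} we exhibit a single weight that satisfies the physicality condition and has no equilibrium. In Section~\ref{sec.mult} we treat the stability conjecture for arbitrary networks. Section~\ref{sec.hom} contains the proofs of existence, confinement, and the moment estimates for homogeneous parameters, together with a converse. The hypotheses are verified for rules of biological interest in Section~\ref{sec.ex}.

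\section{Random Walks, Drift Conditions, and Small Sets}\label{sec.walks}

By a random walk we mean a Markov chain $w_n$ in $\RR^N$, and by an \emph{equilibrium} a stationary probability distribution. Angle brackets denote expectation, and $\F_n$ is the history up to time $n$.

Suppose $Y_0,Y_1\ge0$ have the same distribution and $\m{Y_1|\F_0}\le Y_0-X_-+X_+$, where $Y_0$ and $X_\pm\ge0$ are $\F_0$-measurable and $\m{X_+}<\infty$. By Jensen's inequality, $\min(Y_0-X_-+X_+,R)-\min(Y_0,R)$ has nonnegative mean. It is at most $X_+$, so Fatou's lemma gives, as $R\to\infty$,
\begin{equation}\label{compare}
\m{X_-}\le\m{X_+}.
\end{equation}

Call a closed ball $B$ \emph{small} if there are $n$ and $\kappa>0$ such that, from every starting point in $B$, the distributions after $n$ and after $n+1$ steps dominate $\kappa$ times Lebesgue measure on $B$. We use the following standard results.
\begin{enumerate}
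\item[(i)] Suppose the transition law is weakly continuous in the starting point. If some finite nonnegative function has mean increment bounded above everywhere, and at most a negative constant outside a compact set, then an equilibrium exists \cite[Theorem 12.3.4]{MT}.
\item[(ii)] If a small ball $B$ is reached with positive probability from every point, the walk is irreducible and aperiodic. An equilibrium is then unique, and its null sets in $B$ are Lebesgue null. The walk converges to it in total variation from almost every starting point, with respect to the equilibrium \cite[Theorem 4]{RR}.
\item[(iii)] Suppose $B$ is small and $\m{W(w_1)|w_0}\le\gamma W(w_0)+\text{const}\cdot1_B(w_0)$, with $W\ge1$ finite and $\gamma<1$. Then there is a unique equilibrium. From every starting point, expectations converge to it geometrically, uniformly over functions bounded in modulus by $W$ \cite[Theorem 15.0.1]{MT}.
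\item[(iv)] A martingale started at $0$, with increments bounded by $b$ and summed conditional variances at most $s^2$, has $L^m$ norm at most $C(s\sqrt m+bm)$ for $m\ge2$, with $C$ universal. This follows by integrating the tail bound of \cite{Freedman}.
\item[(v)] (Steinitz lemma.) Vectors of norm at most $1$ in $\RR^N$ with sum zero can be ordered so that all partial sums have norm at most $N$ \cite{GS}.
\end{enumerate}

\section{Framework}\label{sec.frame}

We use the model of \cite{WLR}. One postsynaptic cell receives a bounded periodic sensory input $\phi$, and $N$ presynaptic inputs that each spike once per period. The period is the unit of time, so time within a period is a point $x$ of $\TT=\RR/\mathbb Z$. For functions on $\TT$ we write $(h_1,h_2)=\int h_1h_2\,dx$, $\nm{h}_p$ for the $L^p$ norm, and $\hat h(k)=\int h(x)e^{-2\pi ikx}dx$.

Let $\Ec_j(x)$ be the periodized PSP due to cell $j$, and $\Lc_j(x)$ the depression of weight $j$ due to a postsynaptic spike at $x$. These are Lipschitz functions, and form the components of vectors $\ev(x)$ and $\lv(x)$. On $\RR^N$ we use the inner product $v\cdot w=N^{-1}\sum_jv_jw_j$, with norm $|w|$. Gradients and adjoints refer to this inner product. Define
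\[
(Ew)(x)=\ev(x)\cdot w,\qquad (Lw)(x)=\lv(x)\cdot w,
\]
so that $E^*h=\int h\,\ev\,dx$ and $L^*h=\int h\,\lv\,dx$. The postsynaptic potential is $U=\phi+Ew$.

At most one postsynaptic spike occurs per period, with probability density $f(U(x))$. The gain $f:\RR\to[0,1]$ is nondecreasing and Lipschitz. We fix a compact interval $J$ and $r\in(0,1]$, and let $J^+$ be the set of points within $2r$ of $J$. On $J^+$ we require that $f'\ge q_0>0$ and that $f'$ be Lipschitz with constant $\beta$. Smooth sigmoids such as the logistic function satisfy this for any $J$. The piecewise linear gain of \cite{WLR} satisfies it with $\beta=0$, if $J^+$ lies in the linear range.

\section{Weight Dynamics}\label{sec.dyn}

Let $\alpha\in\RR^N$ be the nonassociative rule and $\lambda>0$ the learning rate.\footnote{The PSP, associative rule, and nonassociative rule of \cite{WLR} are $\Ec_j/N$, $-\lambda\Lc_j$, and $\lambda\alpha_j$. With this scaling one spike changes the potential by $O(\lambda)$, whatever the value of $N$.} The walk is $w_{n+1}=w_n+\lambda s_{n+1}$, where
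\begin{equation}\label{walk}
s=\begin{cases}\alpha-\lv(x),&\text{density } f(U(x)),\\ \alpha,&\text{probability }1-\int f(U)\,dx.\end{cases}
\end{equation}
The transition law is weakly continuous, and the mean of $s$ is $b(w)=\alpha-L^*f(U)$.

We call $w^*$ a \emph{balanced state} if $b(w^*)=0$, and an \emph{interior} one if its potential $U^*$ takes values in $J$. When an interior balanced state is given, we move the origin of weight space to it and write
\[
u=U-U^*=Ew,\qquad p(x)=f(U^*(x)),\qquad q(x)=f'(U^*(x)),\qquad A=L^*qE .
\]
Up to scaling, $A$ is the matrix called $C$ in \cite{WLR}. The physicality condition is that its eigenvalues have positive real part.

The calculation of \cite{WLR} replaces $f(U)$ by $p+qEw$ for all $w$. This replaces the transition operator by
\[
(\mathcal TR)(w)=R(w+\lambda\alpha)+\int(p+qEw)(x)\bigl[R(w+\lambda\alpha-\lambda\lv(x))-R(w+\lambda\alpha)\bigr]dx ,
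\]
which need not be a Markov operator. The recurrence relations of \cite{WLR} are the equations
\begin{equation}\label{hier}
\Lambda(1)=1,\qquad \Lambda(\mathcal TR)=\Lambda(R)
\end{equation}
for a linear functional $\Lambda$ on polynomials $R$. If $R$ is homogeneous of degree $\mu\ge1$, then $\mathcal TR-R$ equals $-\lambda\nabla R\cdot Aw$ plus terms of lower degree. The eigenvalues of $R\mapsto\nabla R\cdot Aw$ are sums of $\mu$ eigenvalues of $A$. Under physicality, Eq.~\eqref{hier} therefore has a unique solution.

Degrees one and two give $\Lambda(w)=0$ and the Lyapunov equation, whose solution is
\begin{equation}\label{lyap}
\Lambda\bigl[(v\cdot w)(v'\cdot w)\bigr]=\lambda\int_0^\infty\Gamma(e^{-sA^*}v,e^{-sA^*}v')\,ds,\qquad
\Gamma(v,v')=(p,Lv\,Lv')-(p,Lv)(p,Lv').
\end{equation}
The question is how the formal moments $\Lambda$ are related to the walk \eqref{walk}.

\section{One Weight}\label{sec.one}

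A single weight already shows that physicality is not enough. Let $\phi=0$ and $f(u)=\min(1,\max(0,\frac12+u))$. For small $\epsilon>0$ take
\[
\Ec(x)=\cos2\pi x+\epsilon\sum_{k\in\mathbb Z}2^{-|k|}e^{2\pi ikx},\qquad \Lc(x)=\Ec(x)+6\cos6\pi x,\qquad \alpha=\tfrac12\int\Lc\,dx=\tfrac\epsilon2 .
\]
Then $w=0$ is balanced, with potential in the middle of the linear range. All Fourier coefficients of $\Ec$ and $\Lc$ are positive, so $A>0$. Equation~\eqref{lyap} predicts a variance of order $\lambda$, which appears to confirm confinement.

However,
\[
\lim_{w\to+\infty}b(w)=-\tfrac12\int\Lc\,\operatorname{sign}\Ec\,dx\;\longrightarrow\;-\tfrac12\Bigl(\frac2\pi-6\cdot\frac2{3\pi}\Bigr)=\frac1\pi\qquad(\epsilon\to0).
\]
For small $\epsilon$ the mean step thus exceeds a positive constant on a half-line. The steps are bounded, so by Azuma's inequality a walk started far enough along the half-line tends to $+\infty$ with positive probability.

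Such points can be reached from anywhere. Indeed $\Ec$ changes sign, so a period without a spike always has positive probability, and it raises $w$ by $\lambda\epsilon/2$. But a stationary sequence cannot tend to $+\infty$ with positive probability. Hence \emph{this walk has no equilibrium at any learning rate}.

\section{Multiple Weights}\label{sec.mult}

We next ask whether an equilibrium, when there is one, must be stable. The functions $\Ec_j$ and $\Lc_j$ are arbitrary in this section.

Suppose that $1,\Lc_1,\dots,\Lc_N$ are linearly independent, and that $\alpha=L^*p$ for some measurable $p:\TT\to(0,1)$. Define the \emph{free walk} by replacing $f(U)$ with $p$ in Eq.~\eqref{walk}. Its increments are independent, with a common law $\nu$ of mean zero and nonsingular covariance. We claim that
\begin{equation}\label{free}
\text{every ball is small for the free walk.}
\end{equation}

The derivatives $\Lc_j'$ are linearly independent. The integral of $\det[\Lc_j'(y_i)]^2$ over $\TT^N$ is $N!$ times their Gram determinant, and so is positive. By the area formula for the Lipschitz map $(y_1,\dots,y_N)\mapsto\sum_i\lv(y_i)$, the law $\nu^{*N}$ dominates a nonzero bounded density. The convolution of this density with itself is continuous. Hence $\nu^{*2N}$ dominates a positive multiple of Lebesgue measure on some ball $B(y,3\eta)$, and $\nu^{*2Nl}$ does so on $B(ly,2l\eta)$.

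By the central limit theorem, $\nu^{*l^2}$ gives positive mass to $B(-ly,l\eta)$ for large $l$. Thus $\nu^{*(2Nl+l^2)}$ dominates a positive multiple of Lebesgue measure on $B(0,l\eta)$. One further step reduces this radius by a bounded amount. Taking $l$ large proves \eqref{free}.

Now let $0<f<1$. On bounded sets of weights, the step law \eqref{walk} dominates a positive multiple of the free step law. Since steps are bounded, every ball is also small for the true walk.

If the true walk has an equilibrium, a suitable $p$ is automatically available. Apply stationarity to each weight clipped to $[-R,R]$ and let $R\to\infty$. Dominated convergence gives $\m s=0$, that is, $\alpha=L^*p$ with $p(x)=\m{f(U(x))}$. Fact (ii) then gives uniqueness, and convergence from Lebesgue almost every point.

Conversely, suppose $Lv$ is a constant $\gamma$ for some $v\neq0$. Choose $\theta\ne0$ with $\theta\lambda\gamma\in2\pi\mathbb Z$. Then the modulus of $\m{\exp(i\theta v\cdot w_n)}$ does not depend on $n$. It does depend on the initial density, so there can be no common limit. We have proved the following.

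\begin{theorem}\label{th.stable}
Let $0<f<1$ and $\lambda>0$, and suppose the walk has an equilibrium. The walk converges to it in total variation from every initial density if and only if $1,\Lc_1,\dots,\Lc_N$ are linearly independent. In that case the equilibrium is unique.
\end{theorem}

In this sense the conjecture of \cite{WLR} is true, except when some combination of weights is blind to the timing of the postsynaptic spike.

\section{Multiple Weights, Homogeneous Parameters}\label{sec.hom}

From now on $\Ec_j(x)=\Ec(x-x_j)$ and $\Lc_j(x)=\Lc(x-x_j)$. The presynaptic spike times $x_j$ are distinct but need not be regularly spaced. We measure their spacing by $\delta=N^{-1}+\max_j|x_j-j/N|$. Our hypotheses are
\begin{align}
&\Lc=\Ec+a*\Ec\quad\text{for some real }a\in L^1(\TT),\tag{H1}\\
&\re\kappa_k>0\quad\text{for all }k\in\mathbb Z,\qquad\text{where }\kappa_k=\hat\Lc(k)\overline{\hat\Ec(k)}.\tag{H2}
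\end{align}
A positive constant multiplying the right side of (H1) can be absorbed by rescaling $\lambda$ and $\alpha$. Condition (H2) is the dense spacing form of the physicality condition \cite{WRL,WLR}. The example of Section~\ref{sec.one} satisfies both, so a restriction on $\delta$ will be essential.

We also suppose that $\alpha=L^*f(U_0)$ for some measurable $U_0:\TT\to J$. If the $\alpha_j$ are equal and $\alpha_j/\int\Lc\,dx\in f(J)$, then $U_0$ can be taken constant, and $U=U_0$ is a perfect negative image. If there is an interior balanced state, we may take $U_0=U^*$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\Ec,a,f,J,r$, and \emph{not on $N$, the $x_j$, $\phi$, $U_0$, or $\lambda$}. Constants $C_\mu$ may also depend on an integer $\mu$. We take $\delta$ and $\lambda$ smaller than constants of the same kind.

Clearly $|s|\le C$. The functions $Ev$, $Lv$ and their derivatives are bounded by $C|v|$, and $|E^*h|+|L^*h|\le C\nm h_1$. The kernel of $EL^*$ is a Riemann sum, so
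\begin{equation}\label{riem}
\Bigl|\ev(x)\cdot\lv(y)-\int\Ec(x-x')\Lc(y-x')\,dx'\Bigr|\le C\delta .
\end{equation}
For real $h$ it follows that
\begin{equation}\label{Q}
(h,EL^*h)\ge Q(h)-C\delta\nm h_2^2,\qquad Q(h)=\sum_k\re\kappa_k\,|\hat h(k)|^2 .
\end{equation}

If $Lv$ or $Ev$ is constant, then by (H2) the atomic measure with masses $v_j$ at $x_j$ has vanishing Fourier coefficients for all $k\neq0$, and so $v=0$. Thus the independence condition of Section~\ref{sec.mult} holds, and
\[
\sigma=\min_{|v|=1}\nm{Ev}_1>0 .
\]
The number $\sigma\le C$ does depend on the network, and will always be shown explicitly.

\subsection{A Lyapunov Function}

Choose any origin in weight space and write $u=U-U_0=\psi+Ew$, where $\psi$ is the error at the origin. Define
\[
g(x,y)=f(U_0(x)+y)-f(U_0(x)),\qquad V(u)=\int dx\int_0^{u(x)}g(x,y)\,dy,\qquad \rho(y)=\min(y^2,|y|).
\]
We write $g(u)$, or just $g$, for the function $g(x,u(x))$. Then $b(w)=-L^*g$.

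The function $g(x,y)$ is nondecreasing in $y$, and $c\min(|y|,1)\le|g(x,y)|\le\min(C|y|,1)$. Hence
\begin{equation}\label{Vfacts}
c\int\rho(u)\,dx\le V\le(u,g)\le C\int\rho(u)\,dx,\qquad
V\le\nm u_1\le C(\sqrt V+V),\qquad (1+V)\nm g_2^2\le CV .
\end{equation}
The part of $u$ where $|u|\le1$ has $L^2$ norm at most $C\sqrt V$, and the remainder has $L^1$ norm at most $CV$. By Young's inequality, for any $a_0\in L^1$ and bounded $h$,
\begin{equation}\label{young}
|(a_0*u,h)|\le C\nm{a_0}_1\bigl(\sqrt V\nm h_2+V\nm h_\infty\bigr).
\end{equation}
The same bound, without the factor $\nm{a_0}_1$, holds for $(u,h)$.

Split $a=a_0+a_1$, where $a_1$ is a real trigonometric polynomial and $\nm{a_0}_1$ is so small that Eq.~\eqref{young} gives $|(a_0*u,g)|\le V/4$. Only finitely many frequencies occur in $a_1$. For these, (H2) gives $|\hat g(k)|^2\le CQ(g)$. Hence, for a constant $M$,
\[
|(a_1*u,g)|\le C\nm u_1\sqrt{Q(g)}\le V/4+M(1+2V)Q(g).
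\]
Together with $(u,g)\ge V$, this yields
\begin{equation}\label{key}
(u+a*u,g)+M(1+2V)Q(g)\ge V/2 .
\end{equation}

Inequality \eqref{key} suggests the function
\[
\Psi(w)=\tfrac12|w|^2+M(V+V^2),\qquad \nabla\Psi=w+M(1+2V)E^*g .
\]
By (H1), $Lw=(u-\psi)+a*(u-\psi)$ exactly, whatever the $x_j$. Equations \eqref{Q}, \eqref{Vfacts}, and \eqref{key} now give, for small $\delta$,
\begin{align}
\nabla\Psi\cdot L^*g&=(Lw,g)+M(1+2V)(g,EL^*g)\notag\\
&\ge V/2-C\nm\psi_2\sqrt V-C\delta V\;\ge\; V/3-C\nm\psi_2^2 .\label{descent}
\end{align}

An increment $v$ in $w$ changes $V$ by an amount $\triangle V\le(g,Ev)+C|v|^2$, and $|\triangle V|\le C|v|$. The change in $V+V^2$ is $(1+2V)\triangle V+(\triangle V)^2$. Therefore
\begin{equation}\label{taylor}
\Psi(w+v)\le\Psi(w)+\nabla\Psi\cdot v+C(1+V)|v|^2 .
\end{equation}
Taking $v=\lambda s$ and averaging, we obtain for small $\lambda$
\begin{equation}\label{drift}
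\m{\triangle\Psi\,|\,w}\le\lambda\bigl[-V/4+C(\lambda+\nm\psi_2^2)\bigr]\qquad\text{for all }w\in\RR^N .
\end{equation}

\subsection{Existence and Stability}

Since $\sigma>0$, $V$ grows linearly in $|w|$. By Eq.~\eqref{drift} and fact (i) an equilibrium exists. By Eq.~\eqref{compare}, every equilibrium has $\m V\le C(\lambda+\nm\psi_2^2)$.

A balanced state also exists. The function $\Psi$ is continuously differentiable and strongly convex, so $\nabla\Psi$ is a homeomorphism of $\RR^N$. By Eq.~\eqref{descent} the field $b\circ(\nabla\Psi)^{-1}$ points inward on large spheres, and Brouwer's theorem provides a zero. At any zero of $b$, Eq.~\eqref{descent} gives $V\le C\nm\psi_2^2$.

To study convergence, put $Y=\sqrt{1+\Psi}$. Since $|\nabla\Psi|\le CY$, we have $|\triangle Y|\le C\lambda$. Let $B$ be a ball containing the set $\{V\le C(\lambda+\nm\psi_2^2)\}$, with $C$ large. Outside $B$, concavity and Eq.~\eqref{drift} give $\m{\triangle Y|w}\le-\lambda V/(16Y)$. For a given network and learning rate this is bounded away from zero, because $Y$ grows at most linearly. So $W=e^{\theta Y}$ satisfies the drift inequality in (iii) for small $\theta>0$. If $0<f<1$, then $B$ is small by Section~\ref{sec.mult}, with $p=f(U_0)$, and (iii) applies.

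If $f$ attains $0$ or $1$, some steps are forbidden and we argue differently. Suppose there is an interior balanced state, and take $U_0=U^*$ and $\psi=0$. By Eq.~\eqref{Vfacts}, $B$ can be centered at $0$ with radius $C\sqrt\lambda/\sigma$. Consider an $n$-step path of the free walk between two points of $B$. Apply (v) to its steps minus their average. The steps can then be reordered so that the path stays within $CN\lambda$ of $B$.

If $\lambda\le c\min(\sigma^2,N^{-1})$, the reordered path has $\nm u_\infty\le r$ throughout, and hence $q_0r\le f(U)\le1-q_0r$. Free steps are exchangeable, so paths with this property carry at least a fraction $1/n!$ of the probability of any set of endpoints in $B$. Along them the true step law dominates $q_0r$ times the free one. Thus \eqref{free} shows that $B$ is small in this case too.

\begin{theorem}\label{th.exist}
Assume (H1), (H2), and $\alpha=L^*f(U_0)$ with $U_0$ taking values in $J$. For $\delta,\lambda\le c$ the walk has a balanced state and an equilibrium, and every equilibrium satisfies
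\begin{equation}\label{accuracy}
\m{\int\rho(U-U_0)\,dx}\le C\Bigl(\lambda+\min_w\nm{\phi+Ew-U_0}_2^2\Bigr).
\end{equation}
If $0<f<1$, the equilibrium is unique, and from every starting point the distribution and all its moments converge geometrically. The same holds for any $f$ if there is an interior balanced state and $\lambda\le c\min(\sigma^2,N^{-1})$.
\end{theorem}

The error of the negative image is thus at most a constant times the best error the inputs allow, plus a term proportional to the learning rate.

We record a crude moment bound for later use. When $\psi=0$ we have $Y\le C(1+|w|)$ and $V\ge c\sigma Y-C$. Hence $\m{\triangle Y|w}\le\lambda(-c\sigma+C/Y)$, and for $\mu\ge1$,
\[
\m{\triangle (Y^{\mu+1})|w}\le\lambda\bigl(-c\sigma Y^\mu+C_\mu Y^{\mu-1}\bigr).
\]
Equation~\eqref{compare} and induction on $\mu$ give, in any equilibrium,
\begin{equation}\label{crude}
\m{|w|^\mu}\le C_\mu\sigma^{-\mu}.
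\end{equation}

\subsection{Linearized Dynamics}

For the rest of this section we suppose there is an interior balanced state, and take $U_0=U^*$ and $\psi=0$. Let $P=I-\lambda A$. In place of a spectral gap, we derive algebraic decay estimates that are uniform in $N$.

For $v\in\RR^N$ put $h=qEv$. Since $\hat a(k)\to0$, for every $\epsilon>0$ there is $C_\epsilon$ with $\sum_k|\hat a(k)\hat h(k)|^2\le\epsilon\nm h_2^2+C_\epsilon Q(h)$. By the Cauchy--Schwarz inequality there is thus a constant $M'$ with
\[
v\cdot Av=(Ev+a*Ev,h)\ge\tfrac12q_0\nm{Ev}_2^2-M'Q(h).
\]
Introduce the inner product $[v,v']=v\cdot v'+M'(Ev,qEv')$, whose norm lies between $|v|$ and $C|v|$. By Eq.~\eqref{Q}, for small $\delta$,
\begin{equation}\label{coerce}
[v,Av]=v\cdot Av+M'(h,EL^*h)\ge c\nm{Ev}_2^2 .
\end{equation}
In particular $A$ satisfies the physicality condition, and $\Lambda$ is well defined. Since $|Av|\le C\nm{Ev}_2$, for small $\lambda$ we have $[Pv,Pv]\le[v,v]-c\lambda\nm{Ev}_2^2$. So $P^n\to0$ geometrically, at a rate that depends on the network.

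The same argument applies to $A^*=E^*qL$, with $E$ and $L$ interchanged. The multiplier $\hat a$ is then replaced by $-\hat a/(1+\hat a)$, which is defined by (H2) and also tends to zero. Summing the two one-step inequalities gives
\begin{equation}\label{square}
|P^nv|+|P^{*n}v|\le C|v|,\qquad \lambda\sum_{n\ge0}\bigl(\nm{EP^nv}_2^2+\nm{LP^{*n}v}_2^2\bigr)\le C|v|^2 .
\end{equation}

These sums imply decay of the individual terms, by an argument familiar from the theory of Ritt operators \cite{LeMerdy}. For each $0\le l\le n$,
\[
v'\cdot AP^nv=(LP^{*(n-l)}v',\,qEP^lv).
\]
Sum over $l$ and use Eq.~\eqref{square}. Since $AP^n$ is also bounded, its operator norm is at most $C/\theta_n$, where $\theta_n=1+\lambda n$. Equation~\eqref{coerce} and its counterpart for $A^*$ then give
\[
\nm{EP^nv}_2+\nm{LP^{*n}v}_2\le C\theta_n^{-1/2}|v| .
\]
By the elementary inequality
\begin{equation}\label{GN}
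\nm h_\infty^2\le\nm h_2^2+2\nm h_2\nm{h'}_2,
\end{equation}
the corresponding supremum norms are at most $C\theta_n^{-1/4}|v|$. By duality, $|P^{*n}\ev(x)|\le C\theta_n^{-1/4}$.

Let $\mathcal V=\{P^{*l}\ev(x):l\ge0,\ x\in\TT\}$. Splitting $P^{*n}$ into two nearly equal factors, we conclude that for $v\in\mathcal V$,
\begin{equation}\label{decay}
|P^{*n}v|\le C\theta_n^{-1/4},\qquad\nm{LP^{*n}v}_\infty\le C\theta_n^{-1/2},\qquad\nm{LP^{*n}v}_2\le C\theta_n^{-3/4}.
\end{equation}

\subsection{Confinement}

Run the walk in any equilibrium, for all integer times. Let $\xi_n=s_n-b(w_{n-1})$ be its noise, and define
\[
Z_n=\lambda\sum_{l\ge0}P^l\xi_{n-l},\qquad D_n=w_n-Z_n,\qquad z=EZ,\qquad d=ED .
\]
These sequences are stationary, and $u=z+d$. Quantities without a time index are taken at time $0$. Since $Z_1=PZ_0+\lambda\xi_1$, the noise cancels from the equation for $D$:
\begin{equation}\label{Deq}
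D_1=D_0-\lambda L^*\bigl(g(d)+\zeta\bigr),\qquad \zeta=g(z+d)-g(d)-qz .
\end{equation}
We show that $z$ is of order $\sqrt\lambda$, and then that $d$ is much smaller.

The conditional variance of $v\cdot\xi_n$ is at most $\nm{Lv}_2^2$. By Eq.~\eqref{square} and fact (iv), for $0\le n<n'$ and $2\le m\le1/\lambda$,
\begin{equation}\label{mart}
\m{\Bigl|\lambda\sum_{n\le l<n'}P^{*l}v\cdot\xi_{-l}\Bigr|^m\,\Big|\,\F_{-n'}}^{1/m}\le C\sqrt{m\lambda}\,|P^{*n}v| .
\end{equation}
In particular $v\cdot Z$ has $L^m$ norm at most $C\sqrt{m\lambda}\,|v|$.

Divide the past into blocks, with $n_0=0$ and $n_i=2^{i-1}\lceil1/\lambda\rceil$ for $i\ge1$. Let $z^{(i)}$ be the contribution to $z$ from $n_i\le l<n_{i+1}$. Put $t_i=\nm{z^{(i)}}_\infty$ and $t=\nm z_\infty\le\sum_it_i$. Apply Eq.~\eqref{mart} with $v=\ev(x)$, for which $|P^{*n_i}v|\le C2^{-i/4}$, and with $v=\ev'(x)$, for which $|P^{*n_i}v|\le C$. Minkowski's inequality and Eq.~\eqref{GN} give
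\begin{equation}\label{blocks}
\m{t_i^m\,|\,\F_{-n_{i+1}}}^{1/m}\le C2^{-i/8}\sqrt{m\lambda},\qquad\m{t^m}^{1/m}\le C\sqrt{m\lambda}.
\end{equation}

Next we bound $\zeta$. We always have $|\zeta|\le Ct$. If $t\le r$ and $|d(x)|\le r$, all the arguments of $f$ lie in $J^+$, and $|\zeta(x)|\le\beta t(|d(x)|+t)$. If $|d(x)|>r$, then $|g(x,d(x))|\ge c$. Thus in all cases
\begin{equation}\label{zeta}
|\zeta|\le Ct\,|g(d)|+\eta,\qquad \eta=\beta t^21_{\{t\le r\}}+Ct1_{\{t>r\}}\le Ct .
\end{equation}

Write $V=V(d)$ and $g=g(d)$. Equations \eqref{Vfacts}, \eqref{young}, and \eqref{zeta} imply
\begin{align*}
|\nabla\Psi(D)\cdot L^*\zeta|&\le|(d+a*d,\zeta)|+C(1+V)\nm g_2\nm\zeta_2\le CtV+C\eta\sqrt V,\\
(1+V)\nm{g+\zeta}_2^2&\le C(1+t^2)V+C\eta^2 .
\end{align*}
Combining these with Eqs.~\eqref{descent}, \eqref{taylor}, and \eqref{Deq}, we get for small $\lambda$
\[
\Psi(D_1)-\Psi(D_0)\le\lambda\bigl[-V/4+C(t+t^2)V+C\eta^2\bigr].
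\]
For a given network and learning rate $t$ is bounded, and $\m V<\infty$ by Eq.~\eqref{crude}. So Eq.~\eqref{compare} applies:
\begin{equation}\label{almost}
\m V\le C\m{(t+t^2)V}+C\m{\eta^2}.
\end{equation}

It remains to rule out the possibility that $V$ is large just when $t$ is. The Cauchy--Schwarz inequality and Eq.~\eqref{crude} would introduce $\sigma$, so we use the blocks instead. Fix $\epsilon\in(0,r]$, and let $\epsilon_i$ be proportional to $2^{-i/16}$ with $\sum_i\epsilon_i=\epsilon$. Take $m=\lfloor c\epsilon^2/\lambda\rfloor$, with $c$ so small that Eq.~\eqref{blocks} gives
\[
\m{(t_i/\epsilon_i)^{2m}\,|\,\F_{-n_{i+1}}}^{1/2}\le2^{-m(1+i/16)} .
\]
We may suppose $m\ge32$. Since $|g|\le1$ and $u$ changes by at most $C\lambda$ per step, for $n=n_{i+1}$ we have
\[
V(d_0)\le V(d_{-n})+\nm{d_0-d_{-n}}_1\le V(d_{-n})+C2^i+\nm{z_0}_\infty+\nm{z_{-n}}_\infty .
\]
Multiply by $(t_i/\epsilon_i)^m$ and average. The first term on the right is $\F_{-n}$-measurable, and the last two have bounded second moments. Because $(t/\epsilon)^m\le\sum_i(t_i/\epsilon_i)^m$, we obtain
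\begin{equation}\label{decouple}
\m{(1+V)(t/\epsilon)^m}\le\sum_{i\ge0}2^{-m(1+i/16)}\bigl(\m V+C2^i\bigr)\le C2^{-m}(1+\m V).
\end{equation}

Now $t+t^2\le2\epsilon+2(t/\epsilon)^m$ and $\eta^2\le\beta^2t^4+C(t/\epsilon)^m$. Choose $\epsilon$ small, and then $\lambda$ small. The multiples of $\m V$ on the right of Eq.~\eqref{almost} can then be absorbed on the left, and we conclude that
\begin{equation}\label{dsmall}
\m{(1+t^2)V(d)}+\m{\eta^2}\le C\omega^2,\qquad\omega=\beta\lambda+e^{-c/\lambda}.
\end{equation}
If $U(x)\notin J^+$, then $t>r$ or $|d(x)|>r$. Hence
\begin{equation}\label{confine}
\int\operatorname{Prob}\{U(x)\notin J^+\}\,dx\le C\omega^2 .
\end{equation}
For piecewise linear gain this is the confinement condition, with an exponentially small error.

Finally, let $h=g(u)-qz=g(d)+\zeta$, so that $f(U)=p+qz+h$. By Eqs.~\eqref{zeta} and \eqref{dsmall}, $\m{\nm h_2^2}\le C\omega^2$. Also $\nm h_2\le1+Ct$. Treating the event $t>1$ by Eq.~\eqref{decouple}, we get
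\begin{equation}\label{hsmall}
\m{\nm h_2^\mu}\le C_\mu\omega^2\qquad(2\le\mu\le m).
\end{equation}

\subsection{Equilibrium Moments}

Fix an order $\mu$, and take $\lambda$ below a constant that may depend on $\mu$. We first compare the moments of $Z$ with the formal ones. For polynomials $R$ let $\Phi(R)=\m{R(Z)}-\Lambda(R)$. Let $\Delta$ be the supremum of $|\Phi|$ over all products of at most $\mu$ factors $v_i\cdot w$ with $v_i\in\mathcal V$. It is finite because $\mathcal V$ is bounded.

For one such product put $R_n(w)=\prod_i(P^{*n}v_i\cdot w)$ and $y_i=LP^{*n}v_i$. For a set $S$ of indices and a function $\nu$ on $\TT$, define
\[
M_S(\nu)=\Bigl(1-\int\nu\,dx\Bigr)\prod_{i\in S}(y_i,\nu)+\int\nu(x)\prod_{i\in S}\bigl[(y_i,\nu)-y_i(x)\bigr]dx .
\]
When $\nu=f(U)$, this is the conditional mean of $\prod_{i\in S}(P^{*n}v_i\cdot\xi_1)$. Using $Z_1=PZ+\lambda\xi_1$ and $w+\lambda\alpha=Pw+\lambda L^*(p+qEw)$, we have
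\begin{align}
\m{R_n(Z_1)|\F_0}&=\sum_S\lambda^{|S|}M_S(p+qz+h)\prod_{i\notin S}(P^{*(n+1)}v_i\cdot Z),\label{trueR}\\
(\mathcal TR_n)(w)&=\sum_S\lambda^{|S|}M_S(p+qEw)\prod_{i\notin S}(P^{*(n+1)}v_i\cdot w).\label{formalR}
\end{align}
In both sums the empty set contributes $R_{n+1}$, and sets of one element contribute nothing.

For $|S|\ge2$, expanding the product shows that $M_S(\nu)$ is a signed sum of at most $2^\mu$ terms $\prod_B(y_B,\nu)$. Here $B$ runs over the blocks of a partition of $S$, and $y_B=\prod_{i\in B}y_i$. By Eq.~\eqref{decay},
\[
\prod_B\nm{y_B}_2\le C_\mu\theta_n^{-5/4}.
\]
This has two consequences. First, $(Ew)(x)=\ev(x)\cdot w$ with $\ev(x)\in\mathcal V$. So the term indexed by $S$ in Eq.~\eqref{formalR} is a superposition of products of the kind defining $\Delta$, with total absolute weight at most $C_\mu\lambda^2\theta_n^{-5/4}$. Second, deleting $h$ in Eq.~\eqref{trueR} changes $M_S$ by at most $C_\mu\theta_n^{-5/4}(1+t)^\mu\nm h_2$. By Eqs.~\eqref{mart}, \eqref{blocks}, and \eqref{hsmall}, the mean of the whole term then changes by at most $C_\mu\lambda^2\theta_n^{-5/4}\omega$.

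Average Eq.~\eqref{trueR}, apply $\Lambda$ to Eq.~\eqref{formalR}, and subtract. Stationarity and Eq.~\eqref{hier} give
\[
|\Phi(R_n)-\Phi(R_{n+1})|\le C_\mu\lambda^2\theta_n^{-5/4}(\Delta+\omega).
\]
Now $\Phi(R_n)\to0$ and $\sum_n\theta_n^{-5/4}\le C/\lambda$. Hence $\Delta\le C_\mu\lambda(\Delta+\omega)$, and for small $\lambda$,
\begin{equation}\label{Delta}
\Delta\le C_\mu\lambda\omega .
\end{equation}

We now return from $Z$ to the true walk. Measure the fluctuation of the spike probability density in units of potential, by
\[
\bar u(x)=\frac{f(U(x))-p(x)}{q(x)}=z(x)+\frac{h(x)}{q(x)} .
\]
For the gain of \cite{WLR}, $U^*+\bar u$ is simply $U$ clipped to the linear range. As functions on $\TT^\mu$, the products $\prod_i\bar u(\tau_i)$ and $\prod_iz(\tau_i)$ differ in $L^2$ norm by at most $C_\mu(t^{\mu-1}\nm h_2+\nm h_2^\mu)$. Equations \eqref{blocks} and \eqref{hsmall} bound the mean of this quantity. Together with Eq.~\eqref{Delta} and $\omega\le C\lambda$, they give Eq.~\eqref{main} below.

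For the weights themselves, let $\beta=0$ and $|v_i|=1$. By the Hahn--Banach theorem, each $v_i$ equals $E^*\chi_i$ for a function with $\nm{\chi_i}_\infty\le1/\sigma$. So $|\Phi(\prod_iv_i\cdot w)|\le\sigma^{-\mu}\Delta$. Moreover
\[
\Bigl|\prod_iv_i\cdot w-\prod_iv_i\cdot Z\Bigr|\le\mu|D|^{1/2}(|w|+|Z|)^{\mu-1/2}.
\]
Here $|Z|\le t/\sigma$ and $\m{|D|}\le\m{\nm d_1}/\sigma\le C\omega/\sigma$. By the Cauchy--Schwarz inequality and Eq.~\eqref{crude}, the right side has mean at most $C_\mu\sigma^{-\mu}\sqrt\omega$. This completes the proof of the main result.

\begin{theorem}\label{th.main}
Assume (H1) and (H2). There are constants $c,C>0$ and, for each $\mu\ge1$, constants $\lambda_\mu,C_\mu>0$, otherwise depending only on $\Ec,a,f,J,r$, with the following property. Consider any network with $\delta\le c$ that has an interior balanced state. Let $\lambda\le\lambda_\mu$ and $\omega=\beta\lambda+e^{-c/\lambda}$. Then an equilibrium exists, and the recurrences \eqref{hier} have a unique solution $\Lambda$. Every equilibrium satisfies the confinement bound \eqref{confine}, and
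\begin{equation}\label{main}
\Bigl\lVert\m{\bar u(\tau_1)\cdots\bar u(\tau_\mu)}-\Lambda\bigl[u(\tau_1)\cdots u(\tau_\mu)\bigr]\Bigr\rVert_{L^2(\TT^\mu)}\le C_\mu\,\omega\,\lambda^{\min(\mu-1,\,2)/2}.
\end{equation}
If $\beta=0$, then also, for all unit vectors $v_1,\dots,v_\mu$,
\begin{equation}\label{mainw}
\Bigl|\m{\prod_iv_i\cdot w}-\Lambda\Bigl[\prod_iv_i\cdot w\Bigr]\Bigr|\le C_\mu\sigma^{-\mu}e^{-c/\lambda}.
\end{equation}
\end{theorem}

For piecewise linear gain, the recurrences are therefore correct to all orders in $\lambda$, including their non-Gaussian terms. For smooth gain, Eq.~\eqref{lyap} gives the covariance of $\bar u$, which is of order $\lambda$, with error $O(\lambda^{3/2})$.

\subsection{Unphysical Learning Rules}

We now show that (H2) is sharp. Suppose instead that $\re\kappa_k<0$ for some $k$, and let $\beta=0$, so that $q$ is constant. Equations \eqref{riem} and \eqref{Vfacts} remain valid.

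As $\delta\to0$, $LE^*$ converges in norm to a compact convolution operator with eigenvalues $\kappa_k$. Isolated eigenvalues persist under small perturbations. So for small $\delta$ there is a complex function $\chi$ with $LE^*\chi=\kappa\chi$, $\nm\chi_2=1$, and $\re\kappa\le-c$. Put $v=E^*\chi$ and $y=v\cdot w=(\chi,u)$, extending the products bilinearly. Then $Lv=\kappa\chi$, so $\nm\chi_\infty\le C$ and $|y|\le C(\sqrt V+V)$, where $V=V(u)$.

We have $|g(u)-qu|\le C\rho(u)$ and $\Gamma(v,\bar v)\ge(1-\int p)\int p|Lv|^2\ge c$. Therefore
\[
\m{\triangle y|w}=-\lambda q\kappa y+O(\lambda V),\qquad
\m{|\triangle y|^2\,|\,w}\ge\lambda^2\bigl(\Gamma(v,\bar v)-C\nm{g(u)}_1\bigr)\ge\lambda^2(c-CV).
\]

Let $G$ be smooth and nondecreasing, with $G(\tau)=\tau$ for $\tau\le4$ and $G$ constant for $\tau\ge5$. Set $S=\lambda^{2/3}$ and $H=S\,G(|y|^2/S)$. As a function of $y$, $H$ has gradient $O(\sqrt S)$ and bounded second derivatives. Because $\re\kappa<0$, the first-order term in $\m{\triangle H|w}$ is at least $-C\lambda\sqrt S\,V$.

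If $|y|^2\le S$ and $\lambda$ is small, the remainder is exactly $\m{|\triangle y|^2\,|\,w}$. Otherwise the remainder is at least $-C\lambda^2$, and $V\ge cS$. In both cases
\[
\m{\triangle H|w}\ge c\lambda^2-C\bigl(\lambda\sqrt S+\lambda^2/S\bigr)V\ge c\lambda^2-C\lambda^{4/3}V .
\]
Since $H$ is bounded, the left side has mean zero in equilibrium. This proves the converse.

\begin{theorem}\label{th.conv}
Assume (H1), $\beta=0$, and $\re\kappa_k<0$ for some $k$. If $\delta,\lambda\le c$ and there is an interior balanced state, then every equilibrium satisfies $\m{\int\rho(U-U^*)\,dx}\ge c\lambda^{2/3}$.
\end{theorem}

Under (H2) the same quantity is at most $C\lambda$, by Eq.~\eqref{accuracy} with $U_0=U^*$. Apart from the borderline case, physicality is thus necessary and sufficient for an error proportional to the learning rate.

\subsection{Dense Spacing Limit}

Assume (H1) and (H2) again. Fix $\phi$ and a constant $U_\infty\in J$, put $p_\infty=f(U_\infty)$ and $q_\infty=f'(U_\infty)$, and let $\alpha_j=p_\infty\int\Lc\,dx$. Consider networks with interior balanced states and $\delta\to0$.

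No $\hat\Ec(k)$ vanishes, so Riemann sums of translates of $\Ec$ approximate every trigonometric polynomial. Hence $\min_w\nm{\phi+Ew-U_\infty}_2\to0$. The bound on balanced states preceding Theorem~\ref{th.exist} then gives $p\to p_\infty$ and $q\to q_\infty$ in $L^2$.

We have $Le^{-sA^*}\ev(x)=e^{-sLE^*q}L\ev(x)$. By Eq.~\eqref{riem} this converges in $L^2$, uniformly in $x$, to the function with Fourier coefficients $\kappa_ke^{-sq_\infty\kappa_k}e^{-2\pi ikx}$. Letting $\lambda\to0$ with $\lambda n\to s$ in Eq.~\eqref{decay} bounds its norm by $C(1+s)^{-3/4}$. So dominated convergence applies in Eq.~\eqref{lyap}, and uniformly in $x$ and $y$,
\begin{equation}\label{dense}
\Lambda[u(x)u(y)]\longrightarrow\frac{\lambda p_\infty}{2q_\infty}\Bigl[\sum_{k\in\mathbb Z}\frac{|\kappa_k|^2}{\re\kappa_k}e^{2\pi ik(x-y)}-p_\infty\kappa_0\Bigr].
\end{equation}
The sum is the dense spacing covariance of \cite{WLR}. The last term comes from the constant part of $\Gamma$, which is dropped there and affects only the mode $k=0$.

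By Theorem~\ref{th.main}, at fixed $\lambda$ the $L^2$ distance between the true covariance of $\bar u$ and the limit \eqref{dense} has upper limit at most $C\omega\sqrt\lambda$. For piecewise linear gain this is exponentially small.

\section{Examples}\label{sec.ex}

Given (H2), condition (H1) holds whenever the PSP and the learning rule have the same type of onset. Suppose $\Ec$ and $\Lc$ are smooth on $[0,1]$. Suppose also that, as periodic functions, both first have a jump in the derivative of order $n\ge1$. Integration by parts gives $\hat\Lc(k)/\hat\Ec(k)=\gamma+O(1/|k|)$, where $\gamma\neq0$ is the ratio of the jumps. Condition (H2) forces $\gamma>0$. After dividing $\Lc$ by $\gamma$, (H1) holds with $a\in L^2$.

The examples of \cite{WLR} are of this kind. Up to normalization, $\Ec$ and $\Lc$ are the periodizations of the alpha functions $xe^{-x/\tau_E}$ and $xe^{-x/\tau_L}$, $x\ge0$. With $\Omega=2\pi k$ we have $\hat\Ec(k)=(\tau_E^{-1}+i\Omega)^{-2}$, and $\re\kappa_k$ has the sign of
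\[
(1+\Omega^2\tau_E\tau_L)^2-\Omega^2(\tau_E-\tau_L)^2 .
\]
This is positive for all real $\Omega$ exactly when $(\tau_E-\tau_L)^2<4\tau_E\tau_L$, that is, when
\begin{equation}\label{range}
3-2\sqrt2<\tau_L/\tau_E<3+2\sqrt2 .
\end{equation}
This is the range of linear stability found in \cite{WRL}.

For these functions we can also verify that the balanced state is interior. Let $x_j=j/N$ and $\phi\in C^3(\TT)$, and let $U_0$ be a constant in the interior of $J$. In this paragraph constants may depend on $\phi$. The function $W=(\tau_E^{-1}+d/dx)^2(U_0-\phi)$ satisfies $\Ec*W=U_0-\phi$. As in \cite{WRL}, the weights $W(x_j)$ leave an error $\psi$ with $\nm\psi_\infty\le C/N$. A balanced state therefore has $\int\rho(U^*-U_0)\,dx\le CN^{-2}$. The same bound holds for $\chi=U^*-U_0-\psi$, which lies in the range of $E$. Between consecutive spike times $\chi$ is an affine function times $e^{-x/\tau_E}$. So $|\chi|\ge c\nm\chi_\infty$ on an interval of length $1/(4N)$, and it follows that $\nm{U^*-U_0}_\infty\le CN^{-1/2}$. The balanced state is thus interior for all large $N$.

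Finally, the discrete Parseval identity gives
\[
\nm{Ev}_1\ge\max_{0\le k<N}|\widehat{Ev}(k)|\ge cN^{-5/2}|v|,
\]
so $\sigma\ge cN^{-5/2}$. Theorems \ref{th.exist} and \ref{th.main} therefore apply throughout the range \eqref{range}, for all large $N$. For piecewise linear gain, the error in the weight moments of order $\mu$ is at most $C_\mu N^{5\mu/2}e^{-c/\lambda}$. It remains exponentially small even when $N$ is as large as $e^{c/(5\mu\lambda)}$.

\section{Summary}

The moment recurrences of \cite{WLR} describe a linearized transition operator, and positivity of their covariance does not guarantee that the saturating walk has an equilibrium. For arbitrary networks with $0<f<1$, an equilibrium that does exist attracts every initial density exactly when the learning rules and the constant function are linearly independent.

For densely spaced inputs and rules of the form (H1), physicality implies existence and confinement. The recurrences then give all moments of the spike probability with exponentially small error for piecewise linear gain, and its covariance to leading order for smooth gain. These estimates are uniform in the number of synapses. For piecewise linear gain and strictly unphysical rules, the error of the negative image is at least of order $\lambda^{2/3}$ in any equilibrium.

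Two statements retain a dependence on network size: the factor $\sigma^{-\mu}$ for unclipped weight moments, and the range of $\lambda$ in which uniqueness is proved when $f$ attains $0$ or $1$. Whether this dependence can be removed, and whether (H2) and dense spacing suffice without (H1), remain open.

\end{document}
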